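# Lower Bounds for Learning Kernels in Supervised Kernel PCA with a Reused Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised kernel PCA selects a combination of base kernels, computes a projection from an unlabeled sample, and fits a linear classifier on a labeled sample. This paper studies what happens when one sample of size $m$ serves both purposes, for uncentered KPCA and classifiers without offset. With a fixed kernel and rank one, reuse is safe: we prove a distribution-free bound in expectation, of optimal order, that depends on neither a margin nor the size of an eigengap. This fails completely when KPCA is applied to a learned sum of two kernels. For each large $m$ we construct two kernels and a distribution for which, with probability $1-\delta$, every rank-one empirical risk minimizer has training error zero and true error at least $1-4\log(3/\delta)/m$. Given an independent unlabeled sample, the same learner has vanishing error on the same instance. With three kernels the failure occurs at nearly the largest possible margin and with condition number near one. Finally, a rank-two example shows that under reuse the eigengap factor in the known margin bound cannot be replaced by any power below its square root.

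## 1 Introduction

In this paper we examine the role of the second sample in supervised Kernel Principal Component Analysis (KPCA). Mohri, Rostamizadeh and Storcheus [8] consider a learner that combines $p$ base kernels, projects onto $r$ principal components computed from an unlabeled sample $S'$, and fits a linear classifier on a labeled sample $S$ of size $m$. Up to logarithmic factors, their guarantee is

$$R(h)\le \hat R_\rho(h)+\tilde O\left(\frac{\sqrt\Lambda}{\rho m}\cdot\sqrt{\frac{\gamma_{\max}}{\gamma'_{\min}}}\cdot\frac{M}{\delta_r}+\frac1{\sqrt m}\right).\tag{1}$$

Here $\rho$ is the margin, $\Lambda$ bounds a sum of $r$ leading kernel matrix eigenvalues, $\gamma_{\max}/\gamma'_{\min}$ is a condition number, $M$ bounds the kernel, and $\delta_r$ is a population eigengap.

Two improvements are natural. One is to take $S'=S$, as is common in practice and as the follow-up [9] does when comparing bounds. The other is to obtain a bound in terms of $p$, $r$ and $\sqrt\Lambda/(\rho m)$ alone. The lower bounds in [9] concern Rademacher complexity and the distance between projections, and do not decide whether a learner can actually fail. We show that the two improvements are compatible for one kernel and rank one, and that a second kernel or a second component makes them incompatible.

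Our main result, Theorem 6, concerns rank-one KPCA of a weighted sum of two kernels. The learner chooses only one real weight and a sign. Yet, with high probability, every hypothesis that fits the training sample is wrong on *every* point outside it. Theorem 7 obtains a similar failure with three kernels and a nearly maximal margin. Learning the kernel is essential in both cases, since Theorem 5 shows that no fixed kernel can behave this way. Theorem 8 treats rank two and identifies the best exponent of $M/\delta_r$ under reuse.

It is known that principal component scores of new points are shrunk relative to those of training points [6], and that this can harm kernel classifiers and can be corrected by renormalization [2]. Unsupervised preprocessing can also bias cross-validation [10]. Theorem 8 is a worst-case version of the shrinkage effect. Theorems 6 and 7 have a different cause: unseen points of the two classes appear in reverse order, which no increasing transformation of the scores can repair. Earlier guarantees for the signs of principal components, such as [1], assume a signal model and spectral separation.

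The idea that one parameter can visit exponentially many supports comes from parametric programming [11] and regularization paths [5], [7]. We realize it with the leading eigenvector of a kernel matrix. The linear algebra behind Theorem 5 is related to an exclusion rule of Vickers and Cannings [12] for supports of evolutionarily stable strategies.

## 2 Preliminaries

Let $K_1,\dots,K_p$ be positive semidefinite kernels on a set $\mathbb X$. For $\boldsymbol\mu$ in the probability simplex, let $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$, with feature map $\Phi_{\boldsymbol\mu}$. The eigenvalues of its kernel matrix on a sample are written $\gamma_1\ge\gamma_2\ge\cdots$, padded with zeros. We put $M=\sup_{k,x}K_k(x,x)$. For a kernel with uncentered population covariance operator $C$, we put $\delta_r=\frac12(\lambda_r(C)-\lambda_{r+1}(C))$.

The error of $h$ is $R(h)=\Pr[yh(x)\le0]$, and $\hat R(h)$ is its empirical version on $S$. The margin loss $\hat R_\rho(h)$ is the fraction of $S$ with $yh(x)<\rho$. We write $[N]=\{1,\dots,N\}$.

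We need two facts from linear algebra. The first gives the upper bound.

**Lemma 1. *Signs of leave-one-out eigenvectors.*** *Let $\mathbf A$ be a real symmetric matrix and $J$ a set of indices. For each $j\in J$, suppose that the matrix obtained by deleting row and column $j$ has a simple largest eigenvalue $\theta_j$. Let $u^j$ be a corresponding eigenvector, extended by $u^j_j=0$, and suppose that $a_j:=(\mathbf Au^j)_j\le0$. Then $J$ can be split into two classes so that any distinct $i,j$ in the same class satisfy $u^j_i\le0$ or $u^i_j\le0$.*

*Proof.* Let $\theta$ be the largest eigenvalue of $\mathbf A$. Note that $(\mathbf A-\theta_jI)u^j=a_je_j$.

Suppose first that $\theta$ is simple, with eigenvector $\phi$. If $\theta_j<\theta$, then
$$\phi_j\langle\phi,u^j\rangle=\frac{a_j\phi_j^2}{\theta-\theta_j}\le0.$$
If $\theta_j=\theta$, then $u^j$ maximizes the Rayleigh quotient of $\mathbf A$, so it is a multiple of $\phi$ and $\phi_j=0$. In both cases there is a sign $o_j$ with $o_j\langle\phi,u^j\rangle\ge0$ and $o_j\phi_j\le0$. Split $J$ according to $o_j$.

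Take $i,j$ in the same class with $\theta_i\le\theta_j$. Replacing $\phi$ by $o_j\phi$, we have $\langle\phi,u^j\rangle\ge0$ and $\phi_i\le0$. We claim that $u^j_i\le0$. If $\theta_j=\theta$, this holds because $u^j$ is a positive multiple of $\phi$. Otherwise, suppose $u^j_i>0$ and choose $s\ge0$ so that $\psi=\phi+su^j$ has $\psi_i=0$. Then
$$0\ge(\theta_i-\theta_j)\|\psi\|^2\ge\psi^\top(\mathbf A-\theta_jI)\psi=(\theta-\theta_j)\left(\|\phi\|^2+2s\langle\phi,u^j\rangle\right)>0,$$
a contradiction.

Now suppose that the eigenspace $W$ of $\theta$ has dimension at least two and that $J$ is nonempty. For $j\in J$ the space $W\cap e_j^\perp$ is nonzero. Hence $\theta_j=\theta$, and by simplicity this space is spanned by $u^j$. So $W$ has a basis $\phi,\chi$, and $u^j=c_j(\chi_j\phi-\phi_j\chi)$ with $c_j\ne0$. Since $u^j_i/c_j=-u^i_j/c_i$, it suffices to split $J$ by the sign of $c_j$. ∎

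The second fact gives the two main lower bounds. It uses the observation that the Laplace kernel $q^{|x-z|}$ differs from a triangular matrix by a term of rank one.

**Lemma 2. *Triangular form of the Laplace kernel.*** *Let $0<q\le1/10$. For $u:[N]\to\mathbb R$ define*
$$Vu(x)=\sum_{z>x}\left(q^{z-x}-q^{3(z-x)}\right)u(z).$$
*Then for every $x\in[N]$,*
$$\sum_{z}q^{|x-z|}q^{2z}u(z)=q^x\sum_zq^zu(z)-q^{2x}\,Vu(x).\tag{2}$$
*Moreover, for every $Z\subseteq[N]$ and $c:Z\to[1/4,\infty)$ there is a unique $u$, vanishing off $Z$, with $cu+Vu=1$ on $Z$. It depends continuously on $c$, and satisfies $0<u\le4$ on $Z$ and $0\le Vu\le5q$ on $[N]$.*

*Proof.* The coefficient of $u(z)$ on each side of (2) is $q^{x+z}$ for $z\le x$ and $q^{3z-x}$ for $z>x$.

For the second claim, solve for $u$ in decreasing order of $x$. If $0\le u(z)\le4$ for all $z>x$, then $0\le Vu(x)\le4q/(1-q)\le5q\le1/2$. For $x\in Z$ this gives $u(x)=(1-Vu(x))/c(x)\in(0,4]$. The recursion also gives uniqueness and continuity. ∎

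## 3 Learning scenario

**Definition 3. *Splitting and reuse.*** *For a sample $U$ and a weight $\boldsymbol\mu$ with $\gamma_r>\gamma_{r+1}$ on $U$, let $P^r_U$ be the projection onto the top $r$ eigenfunctions of the uncentered covariance operator of $\Phi_{\boldsymbol\mu}$ on $U$. Let*
$$H_U=\left\{x\mapsto\langle w,P^r_U\Phi_{\boldsymbol\mu}(x)\rangle:\ \|w\|\le1,\ \boldsymbol\mu\text{ as above}\right\}.$$
*Under splitting, the learner uses $H_{S'}$ with $S'$ independent of $S$. Under reuse, it uses $H_S$.*

Let $r=1$, and let $\mathbf a$ be a unit leading eigenvector of the kernel matrix on $U=(x_i)$. The hypotheses with weight $\boldsymbol\mu$ are
$$h(x)=\frac{c}{\sqrt{\gamma_1}}\sum_ia_iK_{\boldsymbol\mu}(x,x_i),\qquad|c|\le1.\tag{3}$$
In particular $h(x_i)=c\sqrt{\gamma_1}\,a_i$. Under reuse, the margin on $S$ is therefore at most $\sqrt{\gamma_1/m}$.

For a labeling $y:\mathbb X\to\{\pm1\}$, multiplying every kernel by $y(x)y(x')$ preserves all eigenvalues and replaces $h$ by $yh$. We therefore build our examples with all labels equal to $+1$. Each then transfers to any labeling of its domain, including a balanced one.

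Definition 3 follows the description in [8] of KPCA applied to the sum kernel. Where $\Lambda$ matters, our examples satisfy $\gamma_1+\dots+\gamma_r\le\Lambda$ for all weights. For $r=1$ or $p=1$ this implies the seminorm constraint of [8].

The examples can also be made orthogonal in the sense of [8, Definition 1]. Add $p$ copies of $\mathbb X$ with probability zero, repeat the $k$th feature map on the $k$th copy, and set it to zero on the other new copies. The reproducing spaces then intersect trivially, and no kernel matrix changes.

There is also a more restrictive form of the model. The constraint set of [8] includes a clause that discards kernels contributing no leading eigenvalue, and [8, Lemma 2] and [9] work with the direct sum of the base covariance operators. Apart from ties, either convention reduces rank one to the selection of a single base kernel. Theorems 6 and 7 need actual mixtures and do not apply to that form. Theorem 8 applies to it unchanged, and Theorem 5 applies with an extra factor $p$.

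For comparison, we record that splitting needs no margin and no quantitative eigengap. This is a routine application of parameter counting.

**Lemma 4. *Generalization under splitting.*** *Let $r=1$ and let $S'$ be a sample of size $m'$ independent of $S$. With probability at least $1-\delta$, every $h\in H_{S'}$ satisfies*
$$|R(h)-\hat R(h)|\le C_0\sqrt{\frac{p\log(2m')+\log(1/\delta)}{m}},$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $\mathbf K_{\boldsymbol\mu}$ be the kernel matrix on $S'$. Since $\gamma_1$ is simple, $\operatorname{adj}(\gamma_1I-\mathbf K_{\boldsymbol\mu})$ is a nonzero multiple of $\mathbf a\mathbf a^\top$. Hence $\mathbf a$ is a multiple of $\operatorname{adj}(\gamma_1I-\mathbf K_{\boldsymbol\mu})(1,s,\dots,s^{m'-1})^\top$ for some real $s$.

By (3), $yh(x)$ is then a polynomial of degree at most $2m'$ in $p+3$ parameters, namely $\boldsymbol\mu$, $\gamma_1$, $s$ and a scale. Sets defined by one polynomial inequality of degree $D$ in $n$ parameters have VC dimension at most $2n\log_2(12D)$ [3, Theorem 8.3]. A class of VC dimension $d$ has uniform deviation $O(\sqrt{(d+\log(1/\delta))/m})$ with probability $1-\delta$ [3, Chapter 4]. ∎

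## 4 Generalization Bound

Under reuse the hypothesis set depends on $S$, so Lemma 4 does not apply. A guarantee nevertheless holds for the first component of a fixed kernel.

**Theorem 5. *One kernel, rank one.*** *Let $p=r=1$. For every kernel, every distribution on $\mathbb X\times\{\pm1\}$ and every integer $k\ge0$,*
$$\mathbb E_S\Big[\sup\big\{R(h):h\in H_S,\ \hat R(h)\le k/m\big\}\Big]\le\frac{4k+2}{m+1},$$
*where the supremum of the empty set is zero.*

*Proof.* We may assume $k<m$, which excludes $h=0$. Up to positive scaling there are then at most two candidates. Fix a rule that selects one attaining the supremum whenever a candidate exists.

Draw $m+1$ points, and let $h_j$ be the hypothesis selected when point $j$ is removed. Let $J$ be the set of $j$ for which $h_j$ exists and $y_jh_j(x_j)\le0$. The expectation in the theorem equals $\mathbb E|J|/(m+1)$.

Put $\mathbf A=[y_iy_jK(x_i,x_j)]$. For $j\in J$ put $u^j_i=y_ih_j(x_i)$ for $i\ne j$, and $u^j_j=0$. By (3), $u^j$ is a leading eigenvector of $\mathbf A$ with index $j$ deleted. Its eigenvalue $\theta_j$ is positive and simple by Definition 3, and $(\mathbf Au^j)_j=\theta_jy_jh_j(x_j)\le0$. So Lemma 1 applies.

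In a class of size $s$, each pair $\{i,j\}$ accounts for a training mistake of $h_j$ at $x_i$ or of $h_i$ at $x_j$. Therefore $\binom s2\le sk$, which gives $s\le2k+1$. Hence $|J|\le4k+2$. ∎

The order is optimal for $k<m$. Take $K(x,x')=f(x)f(x')$, where $f$ is a $\pm1$-valued classifier with error $(k+1)/(2m)$. By Markov's inequality, $f$ makes at most $k$ training mistakes with probability at least $1/2$. The expectation is then at least $(k+1)/(4m)$.

Summing the bound over $p$ fixed kernels gives $p(4k+2)/(m+1)$ for kernel selection. One might expect a one-parameter family of kernels to cost little more.

## 5 Lower Bounds

In the next two theorems, $m\ge3$ and $\delta\in(0,1)$ are such that
$$\varepsilon:=\frac{\log(3/\delta)}{m}\le\frac14 .$$

**Theorem 6. *Two kernels, rank one.*** *There are two base kernels on a finite set and a distribution with deterministic labels such that the following hold for $r=1$.*

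*(a) With probability at least $1-\delta$, some $h\in H_S$ has $\hat R(h)=0$, and every such $h$ misclassifies every point outside $S$ and has $R(h)\ge1-4\varepsilon$.*

*(b) Let $S'$ be an independent unlabeled sample of size $m$. With probability at least $1-2\delta$, every minimizer of $\hat R$ over $H_{S'}$ has $R(h)\le C_1\sqrt{\log(m/\delta)/m}$, where $C_1$ is an absolute constant.*

*Proof.* Let $\mathbb X=\{0,1,\dots,N\}$ with $N\ge2+m/\varepsilon$, and let $q=1/(40m^2)$. For $t\in[0,1]$ define a symmetric matrix $K^{(t)}$ by
$$K^{(t)}(0,0)=\frac1{2m},\quad K^{(t)}(0,x)=tq^x-q^{2x},\quad K^{(t)}(x,x)=4q,\quad K^{(t)}(x,z)=-q^{|x-z|},$$
for distinct $x,z\in[N]$. The absolute off-diagonal row sums are at most $q/(1-q)$ in row $0$ and at most $q+2q/(1-q)$ in the other rows. So $K^{(t)}$ is diagonally dominant, and hence a kernel. The base kernels are $K^{(0)}$ and $K^{(1)}$, and their mixtures are exactly the $K^{(t)}$.

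*Step 1: the eigenvector equations.* Fix a sample $S$ of size $m$ that contains $0$. Let $n(x)$ be the multiplicity of $x$ in $S$, and let $Z$ be the set of nonzero sample points. A diagonal entry and the trace of the kernel matrix give $1/(2m)\le\gamma_1\le1/2$.

The restriction of $K^{(t)}$ to $[N]$ has norm at most $8q$. So on the hyperplane of vectors whose coordinates at the copies of $0$ sum to zero, the Rayleigh quotient of the kernel matrix is at most $8qm$. Thus $\gamma_2\le8qm=1/(5m)$. In particular $\gamma_1$ is simple, and any eigenvalue at least $1/(4m)$ equals $\gamma_1$.

An eigenvector with eigenvalue $\gamma>0$ is constant on repeated points. Summing its coordinates over repetitions gives a function $v$, supported on $S$, such that $h=K^{(t)}v$ satisfies $h(x)=\gamma v(x)/n(x)$ on $S$. Conversely, every such nonzero $v$ comes from an eigenvector. When $\gamma=\gamma_1$, the function $h$ is the hypothesis (3) up to scale.

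Write $v(0)=1$ and $v(x)=q^{2x}u(x)$ for $x\in[N]$, where $u$ vanishes off $Z$. Set
$$\zeta=t-\sum_zq^zu(z),\qquad E(x)=\zeta q^{-x}+Vu(x).$$
By (2),
$$h(x)=q^{2x}\big[E(x)-1+(1+4q)u(x)\big]\qquad(x\in[N]).\tag{4}$$
The eigenvector equations on $Z$ and at $0$ therefore read
$$c(z)u(z)+E(z)=1\quad(z\in Z),\qquad\text{where } c(z)=1+4q-\frac{\gamma}{n(z)},\tag{5}$$
$$\gamma=n(0)\Big[\frac1{2m}+\sum_z(tq^z-q^{2z})q^{2z}u(z)\Big].\tag{6}$$

*Step 2: a hypothesis that is correct exactly on $S$.* For $\gamma\in[1/(4m),3/4]$ we have $c\ge1/4$. Let $u$ be given by Lemma 2, and choose
$$t=\sum_{z\in Z}q^zu(z)\in[0,5q].\tag{7}$$
Then $\zeta=0$ and (5) holds.

The sum in (6) has absolute value at most $5q^3\le1/(4m)$. So the right side of (6), as a function of $\gamma$, maps $[1/(4m),3/4]$ continuously into itself and has a fixed point. At this point all the equations hold, and $\gamma=\gamma_1$ by Step 1.

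The resulting $h$ is positive on $S$, because $v$ is. Off $S$, equation (4) gives $h(x)=q^{2x}(Vu(x)-1)<0$.

*Step 3: all consistent hypotheses.* Let $h\in H_S$ be positive on $S$, with any weight $t$. Rescale it so that $v(0)=1$. Then $u>0$ on $Z$. Since $20q=1/(2m^2)\le\gamma_1/n(z)\le1/2$, we have $1/2\le c(z)\le1-16q$.

Write $E=\xi-b$, where
$$\xi(x)=\zeta q^{-x}+\sum_{z\ge x}q^{z-x}u(z),\qquad b(x)=\sum_{z\ge x}q^{3(z-x)}u(z)\ge0.$$
For $z\in Z$, equation (5) and the inequality $u(z)\le b(z)$ give
$$\xi(z)=1+b(z)-c(z)u(z)\ge16q\,b(z)>0.$$

Let $z<z'$ be consecutive points of $Z$, and put $s=q^{z'-z}\le q$. Then $\xi(z)=u(z)+s\xi(z')$ and $b(z)=u(z)+s^3b(z')$. The last display, applied at $z'$, gives
$$E(z)=s\xi(z')-s^3b(z')\ge\tfrac12s\xi(z').$$
By (5), $1\ge\frac12u(z)+\frac12s\xi(z')=\frac12\xi(z)$. So $\xi\le2$ at every point of $Z$ other than the largest.

Now let $x\notin S$ have at least two points of $Z$ above it, and let $z$ be the first of them. Then
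$$E(x)\le\xi(x)=q^{z-x}\xi(z)\le2q<1,$$
and (4) gives $h(x)<0$.

*Step 4: the distribution.* Give mass $\varepsilon$ to each of $0$, $N-1$ and $N$, and spread the remaining mass uniformly over $[N-2]$. Any sample of size $m$ has total mass at most $3\varepsilon+m/(N-2)\le4\varepsilon$. It contains all three special points with probability at least $1-3e^{-\varepsilon m}=1-\delta$. Steps 2 and 3 now give (a).

For (b), with probability at least $1-\delta$ Step 2 applies to $S'$. The negative of the resulting hypothesis lies in $H_{S'}$ after scaling. It errs only on $S'$, so its error is at most $4\varepsilon\le2\sqrt\varepsilon$. Lemma 4 completes the proof. ∎

Equation (7) explains the failure. The weight $t$ resembles an expansion in base $1/q$ whose nonzero digits mark the sample, so one number stores the whole training set. The failure does not come from an ability to fit arbitrary labels: for each $S$, the proof of Lemma 4 shows that $H_S$ has VC dimension $O(\log m)$.

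The margins in this example are very small. A third kernel removes that limitation.

**Theorem 7. *Three kernels, nearly maximal margin.*** *Let $0<\eta\le1/2$. There are three base kernels on a finite set with the following property, for $r=1$, deterministic labels and the uniform distribution. With probability at least $1-\delta$:*

*(a) For every weight, all eigenvalues of the kernel matrix on $S$ lie in $[1-\eta,1]$.*

*(b) For every $\rho\in[\eta/\sqrt m,(1-\eta)/\sqrt m]$, some $h\in H_S$ has $\hat R_\rho(h)=0$, and every such $h$ has $R(h)\ge1-4\varepsilon$.*

*Proof.* Let $\mathbb X=[N]$ with $N\ge2m^2/\delta$, and let $q=\eta/(12\sqrt m)$. Put $f(x)=q^{3x}$, $g(x)=q^{4x}$, and
$$Q_0(x,z)=q^{2x}\left(q^{|x-z|}-\tfrac12\mathbf 1_{x=z}\right)q^{2z},\qquad Q_{\sigma,\tau}=Q_0-\sigma ff^\top+\tau gg^\top.$$
The middle factor of $Q_0$ is strictly diagonally dominant, so $Q_0$ is positive definite. By (2), every $u$ satisfies
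$$(Q_{\sigma,\tau}u)(x)=q^{4x}\left[\beta-\zeta q^{-x}-Vu(x)-\tfrac12u(x)\right],\tag{8}$$
where $\beta=\tau\langle g,u\rangle$ and $\zeta=\sigma\langle f,u\rangle-\sum_zq^zu(z)$.

*Step 1: the kernels.* For each $m$-element set $Z\subseteq[N]$, let $u_Z$ be given by Lemma 2 with $c=1/2$. Then $2(1-5q)\le u_Z\le2$ on $Z$. Choose $\sigma_Z,\tau_Z>0$ so that $\zeta=0$ and $\beta=1$. By (8), $Q_{\sigma_Z,\tau_Z}u_Z$ vanishes on $Z$ and is positive off $Z$.

The restriction of $Q_{\sigma_Z,\tau_Z}$ to $Z$ is a positive definite matrix minus a matrix of rank one. It therefore has at least $m-1$ positive eigenvalues. So its smallest eigenvalue is $0$, and this eigenvalue is simple with eigenvector $u_Z$.

Take a triangle containing the finitely many points $(\sigma_Z,\tau_Z)$. Choose $\kappa>0$ with $\kappa\|Q_{\sigma,\tau}\|\le q$ at its vertices. The base kernels are the matrices
$$\frac{I-\kappa Q_{\sigma,\tau}}{1+q}\tag{9}$$
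at the three vertices. Their mixtures are the matrices (9) for $(\sigma,\tau)$ in the triangle, and these have spectrum in $[1-2q,1]$. This proves (a) whenever the sample points are distinct.

*Step 2: a hypothesis with large margin.* Suppose that $S$ consists of $m$ distinct points, forming the set $Z$. At $(\sigma_Z,\tau_Z)$, the kernel matrix has simple largest eigenvalue $1/(1+q)$, with eigenvector $u_Z$. By (3), there is a hypothesis whose values on $S$ are at least
$$\frac{1-5q}{\sqrt{(1+q)m}}\ge\frac{1-\eta}{\sqrt m}.$$

*Step 3: all hypotheses with margin.* Let $h\in H_S$, with any $(\sigma,\tau)$, satisfy $h\ge\eta/\sqrt m=12q$ on $S$. Put $u=h\mathbf 1_Z$, so that $12q\le u\le1$ on $Z$. By (3) and (9), $u$ is an eigenvector of the restriction of $Q_{\sigma,\tau}$ to $Z$, with some eigenvalue $\lambda$. Off $Z$, the function $h$ is a negative multiple of $Q_{\sigma,\tau}u$.

By (8), every $z\in Z$ satisfies
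$$\beta-\zeta q^{-z}-\lambda q^{-4z}u(z)=\tfrac12u(z)+Vu(z)\in[6q,1].\tag{10}$$
Let $z_1<z_2<z_3$ be the three largest points of $Z$. Set $A=|\zeta|q^{-z_2}$, $B=|\lambda|q^{-4z_2}$ and $s=q^{z_3-z_2}\le q$. Taking the difference of (10) at $z_1$ and $z_2$, and then at $z_2$ and $z_3$, gives
$$(1-q)A\le1+B,\qquad B\,(12qs^{-4}-1)\le1+A/s.$$
Multiplying the second inequality by $s^4$ shows that $B\le q^2(1+A)$. The first then gives $A\le2$, and so $B\le1$.

Equation (10) at $z_1$ now yields $\beta\ge6q-2q-q^4$. For $x\notin Z$ with $x<z_2$, the bracket in (8) is therefore at least
$$(4q-q^4)-2q-\frac q{1-q}>0.$$
Hence $h(x)<0$ at every unsampled point below the second largest sample point.

*Step 4: probability.* A repeated sample point has probability at most $m^2/(2N)\le\delta/4$. Consider the last two consecutive blocks of $\lceil\varepsilon N\rceil$ points of $[N]$. The sample misses one of them with probability at most $2e^{-\varepsilon m}=2\delta/3$. Outside these events, Step 3 gives
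$$R(h)\ge1-\frac{2\lceil\varepsilon N\rceil+m}{N}\ge1-4\varepsilon.\qquad∎$$

In this example we may take $\Lambda=1$ and $\rho=(1-\eta)/\sqrt m$. The first factor in (1) is then $O(m^{-1/2})$, and the condition number is at most $1/(1-\eta)$. So under reuse, (1) without the factor $M/\delta_r$ would certify an error near zero for a classifier whose error is near one. Part (b) also covers every maximum-margin hypothesis, and every minimizer of the empirical hinge loss at scale $\rho$.

At rank two, shrinkage alone causes failure for a single kernel. This lets us measure how much of the factor $M/\delta_r$ is needed.

**Theorem 8. *One kernel, rank two.*** *Let $1\le d\le m/5$ and $\rho=1/(7\sqrt d)$. There are a kernel with $M\le3$ and a distribution with $1/(4m)\le\delta_2\le1/m$ such that, for $p=1$ and $r=2$, the following holds with probability at least $1-3e^{-d/3}$. All nonzero eigenvalues of the kernel matrix on $S$ are at least $1$, we have $\gamma_1+\gamma_2\le2m/d$, and some $h\in H_S$ has $\hat R_\rho(h)=0$ and $R(h)\ge d/(2m)$.*

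*Proof.* Let $\beta=d^{-1/2}$, and let $e_*,e_0,\dots,e_N$ be orthonormal. Put
$$\Phi(0)=\beta e_0,\qquad\Phi(x)=e_x+\beta(e_*-e_0)\quad(x\in[N]).$$
Give $0$ mass $1-d/m$, and spread the rest uniformly over $[N]$.

As $N\to\infty$, the operator $mC$ is within $o(1)$ in norm of the rank-two operator whose matrix in the basis $e_0,e_*$ is $\begin{pmatrix}m/d&-1\\-1&1\end{pmatrix}$. The smaller eigenvalue of this matrix is at most $1$. It is also at least the ratio of determinant to trace, which is at least $2/3$. This gives the bounds on $\delta_2$ for large $N$.

Let $n$ be the number of nonzero sample points. We have $\Pr[n=0]\le e^{-d}$, and the Chernoff bound gives $\Pr[n>2d]\le e^{-d/3}$. For large $N$, these points are distinct except with probability $e^{-d}$. Assume from now on that they are distinct and that $1\le n\le2d$.

Let $\bar e$ be the mean of their vectors $e_x$, and let $s=\bar e+\beta e_*$. The operator $\sum_i\Phi(x_i)\Phi(x_i)^\top$ is the orthogonal sum of a projection, onto the span of the sampled $e_x-\bar e$, and the block
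$$\Sigma=\begin{pmatrix}m/d&-n\beta\|s\|\\-n\beta\|s\|&1+n/d\end{pmatrix}$$
in the basis $e_0,s/\|s\|$. The matrix $\Sigma-I$ has positive diagonal and determinant $(n/d)(m/d-2-n/d)>0$. So both eigenvalues of $\Sigma$ exceed $1$, and they are $\gamma_1$ and $\gamma_2$. Their sum is at most $m/d+3\le2m/d$.

Take $w=(e_0+s/\|s\|)/\sqrt2$, and note that $\|s\|^2=\beta^2+1/n\ge\frac32\beta^2$. The hypothesis equals $\beta/\sqrt2$ at $0$, and equals $(\|s\|-\beta)/\sqrt2\ge\beta/7$ at the nonzero sample points. At all other points it equals $(\beta^2/\|s\|-\beta)/\sqrt2<0$. These points have mass at least $d/(2m)$ once $N\ge2m$. ∎

Take $d=m/5$ and $\Lambda=10$. The error is at least $1/10$, the condition number is at most $10$, and $M/\delta_2\le12m$. If $M/\delta_r$ in (1) is replaced by $(M/\delta_r)^a$ with $a\ge0$, the bound becomes $\tilde O(m^{a-1/2})$. Under reuse it is therefore false for every $a<1/2$, whatever its dependence on the condition number.

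The exponent $1/2$ does suffice when $\Lambda\ge m\delta_r$, a regime that includes this example. Indeed, $H_S$ is contained in the unit-norm class of kernel mixtures without projection. For that class, [4] shows that with probability $1-\delta$ all $h$ satisfy
$$R(h)\le\hat R_\rho(h)+O\left(\sqrt{\frac{M\log(2p)}{\rho^2m}}+\sqrt{\frac{\log(2/\delta)}m}\right).$$
When $\Lambda\ge m\delta_r$, we have $\sqrt{M/(\rho^2m)}\le\frac{\sqrt\Lambda}{\rho m}\sqrt{M/\delta_r}$. So the best exponent under reuse is the one obtained by ignoring the projection.

## 6 Conclusion

We have shown that the separate unlabeled sample in supervised KPCA can decide whether learning succeeds. The first principal component of a fixed kernel may be computed on the training sample without losing a distribution-free guarantee. With a learned sum of two kernels, the same shortcut can move the error of every empirical risk minimizer from nearly zero to nearly one. With three kernels, a nearly maximal margin does not prevent the failure.

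These are worst-case results. The kernels depend on $m$ and on the labeling, and those in Theorems 6 and 7 have exponentially small entries. We do not know whether two kernels suffice in Theorem 7, or whether the factor $p$ for kernel selection after Theorem 5 can be reduced to $\log p$.

## References

[1] Emmanuel Abbe, Jianqing Fan, and Kaizheng Wang. An $\ell_p$ theory of PCA and spectral clustering. *The Annals of Statistics*, 50(4), 2022.

[2] Trine Julie Abrahamsen and Lars Kai Hansen. A cure for variance inflation in high dimensional kernel principal component analysis. *Journal of Machine Learning Research*, 12:2027–2044, 2011.

[3] Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[4] Corinna Cortes, Mehryar Mohri, and Afshin Rostamizadeh. Generalization bounds for learning kernels. In *Proceedings of ICML*, pages 247–254, 2010.

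[5] Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

[6] Seunggeun Lee, Fei Zou, and Fred A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *The Annals of Statistics*, 38(6):3605–3629, 2010.

[7] Julien Mairal and Bin Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of ICML*, 2012.

[8] Mehryar Mohri, Afshin Rostamizadeh, and Dmitry Storcheus. Theoretical foundations for learning kernels in supervised kernel PCA. In *NIPS Workshop on Modern Nonparametrics 3: Automating the Learning Pipeline*, 2014.

[9] Mehryar Mohri, Afshin Rostamizadeh, and Dmitry Storcheus. Foundations of coupled nonlinear dimensionality reduction. arXiv:1509.08880, 2015.

[10] Amit Moscovich and Saharon Rosset. On the cross-validation bias due to unsupervised preprocessing. *Journal of the Royal Statistical Society, Series B*, 84(4), 2022.

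[11] Katta G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[12] G. T. Vickers and C. Cannings. Patterns of ESS's I. *Journal of Theoretical Biology*, 132(4):387–408, 1988.
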